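\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OMP}{{\rm OMP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Orthogonal matching pursuit is instance optimal entry by entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let Orthogonal Matching Pursuit (OMP) run for $k$ iterations on
$n\geq Ck\log N$ Gaussian measurements of an arbitrary fixed signal
$x\in\R^N$. We prove that, with high probability, every selected coefficient
is correct up to $C\sqrt{(\log N)/n}$ times the best $k$-term error in
$\ell_2$, and no omitted entry is much larger than a selected one. It follows
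that OMP has the $\ell_\infty/\ell_2$ guarantee. More generally, for every
$c_0>1$, it is $(q,p)$ instance optimal in probability after $c_0k$ iterations
in the whole range $1\leq p\leq q\leq\infty$. For $2\leq p<\infty$ and
$k\leq N^{0.99}$, no encoder and decoder can use fewer measurements, up to a
constant factor.
\end{abstract}

\section{Introduction}

Write $\Sigma_k$ for the vectors in $\R^N$ with at most $k$ nonzero entries,
and $[k]:=\{1,\ldots,k\}$. For a norm $\|\cdot\|_X$, the best $k$-term error of
$x$ is
$$
\sigma_k(x)_X:=\min_{z\in\Sigma_k}\|x-z\|_X .
$$
A subscript $p$ refers to the $\ell_p$ norm. We observe $y=\Phi x+\eta$, where
$\Phi$ is an $n\times N$ matrix with columns $\phi_j$ and $\eta$ is noise. A
decoder $\Delta$, which knows $\Phi$, turns $y$ into an estimate of $x$.

\begin{defn}
A random matrix $\Phi$ and a decoder $\Delta$ are {\em $(q,p)$ instance optimal
in probability}, of order $k$, with constant $C_0$ and probability
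$1-\epsilon$, if for each fixed $x\in\R^N$
$$
\Prob\Big(\|\Delta(\Phi x)-x\|_q\leq C_0\frac{\sigma_k(x)_p}{k^{1/p-1/q}}\Big)
\geq 1-\epsilon .
$$
\end{defn}

This notion goes back to Cohen, Dahmen and DeVore \cite{cdd1}. We study it for
the decoder $\OMP_M$ of Algorithm 1. Zhang \cite{zhang} proved that $O(k)$
iterations give stable recovery under the Restricted Isometry Property (RIP);
see also \cite{cdd2}. From this Xu \cite{xu} derived $(q,p)$ instance
optimality for $1\leq p\leq q\leq 2$. His bound holds uniformly in $x$ when
$p<2$, and in probability when $p=q=2$. He also asked for the least $c_0$ such
that $c_0k$ iterations suffice in the latter case. For exactly sparse signals,
Wang and Shim \cite{ws} reduced the number of iterations to $\lceil2.8k\rceil$,
and Livshitz and Temlyakov \cite{lt} obtained every $c_0>1$ for random
coefficients.

These arguments control the energy of the error and do not say how it is
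distributed, so they stop at $q=2$. The case $(q,p)=(\infty,2)$, called the
$\ell_\infty/\ell_2$ guarantee, is the strongest of the standard guarantees in
sparse recovery. It is attained by decoders designed for the purpose, which take
medians of independent estimates \cite{ccf,nsw}. For OMP, the results about
individual entries that we know of concern runs that never leave a prescribed
support. This is ensured by exact sparsity, a small noise level, a stopping
threshold, or low coherence \cite{tg,fr,joseph,akn}. For a general signal there
is no such support. The selected set is random, and it depends on the same data
that are then used to compute the coefficients.

Our main result says that this dependence costs only a constant factor, in every
entry. We call $\Phi$ {\em Gaussian} if its entries are independent $N(0,1/n)$
variables. The letters $C,c$ denote positive absolute constants, which may
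change from line to line.

\begin{thm}\label{th:main}
Let $1\leq k<N$ and $0<\epsilon\leq 1/2$, and let $\Phi$ be Gaussian with
$n\geq Ck\log(N/\epsilon)$. Fix $x\in\R^N$ and $\eta\in\R^n$, and put
$$
\mu:=\sqrt{\frac{\log(N/\epsilon)}{n}},\qquad
\sigma:=\big(\sigma_k(x)_2^2+\|\eta\|_2^2\big)^{1/2}.
$$
Let $x^*:=\OMP_k(\Phi x+\eta)$, and let $\Lambda$ be the set of selected
indices. With probability at least $1-\epsilon$,
\begin{align}
\max_{i\in\Lambda}|x^*_i-x_i|&\leq C\mu\sigma, \label{eq:on}\\
\max_{j\notin\Lambda}|x_j|&\leq(1+C\mu\sqrt k)\min_{i\in\Lambda}|x_i|+C\mu\sigma .
\label{eq:off}
\end{align}
\end{thm}

\begin{algorithm}
\begin{algorithmic}
\STATE {\bf Input:} $\Phi$, $y$, and the number of iterations $M$.
\STATE Set $\Lambda_0=\emptyset$ and $r_0=y$.
\FOR{$t=1,\ldots,M$}
\STATE Let $j_t$ be the smallest maximizer of $|\ip{\phi_j}{r_{t-1}}|$ over
$j\in[N]\setminus\Lambda_{t-1}$.
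\STATE Set $\Lambda_t=\Lambda_{t-1}\cup\{j_t\}$.
\STATE Let $c^t$ minimize $\|y-\Phi z\|_2$ over $z$ supported on $\Lambda_t$,
and set $r_t=y-\Phi c^t$.
\ENDFOR
\STATE {\bf Output:} $c^M$.
\end{algorithmic}
\caption{\small{$\OMP_M(y)$}}
\end{algorithm}

A norm is {\em symmetric} if it is invariant under permutations and sign changes
of the entries. One run of OMP serves all such norms.

\begin{cor}\label{co:sym}
On the event of Theorem \ref{th:main}, every symmetric norm satisfies
$$
\|x^*-x\|_X\leq(1+C\mu\sqrt k)\,\sigma_k(x)_X+C\mu\sigma\,\|{\bf 1}_{[k]}\|_X .
$$
\end{cor}

\begin{remark}
For $x\in\Sigma_k$ this gives $\|x^*-x\|_\infty\leq C\mu\|\eta\|_2$, with no
lower bound on the nonzero entries of $x$. The noise may be any random vector
independent of $\Phi$. It may not depend on $\Phi$, since $\eta=\phi_1$ has the
same effect as adding $1$ to $x_1$.
\end{remark}

\begin{remark}
The hypotheses used for $q=2$ in \cite{cdd1,xu} are the RIP and the bound
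$\|\Phi z\|_2\leq C\|z\|_2$ in probability. They do not suffice for $q>2$. Let
$\Phi$ be Gaussian, let $w:=(0,1,\ldots,1)/\sqrt{N-1}$, and let $e_j$ denote the
unit vectors. Then $\Phi':=\Phi(I+e_1w^T)$ has both properties when $k=o(N)$.
For $x=ae_1+w$ we have $\Phi'x=\Phi(x+e_1)$. If $a$ is large, OMP selects the
index $1$ first with either matrix, and the two runs agree from then on. Their
outputs after $O(k)$ iterations satisfy $(I+e_1w^T)c'=c$. Theorem \ref{th:main}
now gives $c'_1-x_1=1-o(1)$ as $k\to\infty$, although
$k^{1/q-1/2}\sigma_k(x)_2\to0$.
\end{remark}

We now turn to $(q,p)$ instance optimality. Put
$$
n_p:=k\,(N/k)^{\max\{0,\,1-2/p\}} .
$$

\begin{thm}\label{th:qp}
Let $\Phi$ be Gaussian, let $0<\epsilon\leq1/2$, and fix $x$ and $\eta$. Each of
the following bounds holds with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(i)] Let $1\leq p\leq q\leq\infty$, $c_0>1$ and
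$M:=\lceil c_0k\rceil<N$. If $n\geq C(c_0)\,n_p\log(N/\epsilon)$, then
$$
\|\OMP_M(\Phi x+\eta)-x\|_q\leq
C(c_0)\Big(\frac{\sigma_k(x)_p}{k^{1/p-1/q}}+k^{1/q-1/2}\|\eta\|_2\Big).
$$
\item[(ii)] Let $2\leq p\leq\infty$, $0<\tau\leq1$ and $k<N$. If
$n\geq C\tau^{-2}n_p\log(N/\epsilon)$, then
$$
\|\OMP_k(\Phi x+\eta)-x\|_p\leq(1+\tau)\,\sigma_k(x)_p+\tau k^{1/p-1/2}\|\eta\|_2 .
$$
\end{enumerate}
\end{thm}

The next theorem shows that the factor $n_p$ is necessary. Its proof adapts the
channel capacity argument that Price and Woodruff \cite{pw} gave for $p=q=2$.

\begin{thm}\label{th:low}
Let $2\leq p<\infty$ and $p\leq q\leq\infty$. Suppose that some random
$n\times N$ matrix and some decoder are $(q,p)$ instance optimal in probability,
of order $k\leq2^{-12}N$, with constant $C_0$ and probability $3/4$. Then
$n\geq c(p,C_0)\,n_p\log(N/k)$.
\end{thm}

\begin{remark}
Fewer than $k$ iterations cannot reproduce a vector with $k$ nonzero entries.
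So, for Gaussian matrices of the size in Theorem \ref{th:qp}, the infimum of the
admissible $c_0$ in Xu's question is $1$ for every pair $(q,p)$, and it is
attained when $q=p\geq2$. Two problems are left open. The first is whether
$\log N$ can be replaced by $\log(N/k)$ for $2<q<\infty$, which matters only
when $k=N^{1-o(1)}$. The second is whether (\ref{eq:on}) holds for Bernoulli
matrices; our proof uses rotation invariance.
\end{remark}

\begin{remark}
The hard part is (\ref{eq:on}), where a union bound over the possible supports
loses a factor $\sqrt k$. The error in the $t$-th selected coefficient is the
inner product of one row of a rotated copy of $\Phi$ with a vector determined by
the later rows. Conditioning on the first $t$ selections shifts the mean of that
row. We show that the selections made about $w$ steps earlier shift roughly $w$
of its coordinates, each by about $w^{-1/2}$ standard deviations. Shifts from
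different dyadic values of $w$ are therefore almost orthogonal, and their sum is
small.

Several ingredients have earlier sources. Fletcher and Rangan \cite{fr}
described the correlations of the columns outside the support by a Brownian
motion. Lemma \ref{le:walk} extends this by Gaussian conditioning, as used for
example in \cite{bm}. Selection events are treated as polyhedra in
post-selection inference \cite{ttlt}. The random deletion in Lemma
\ref{le:pairs} is modeled on Clarkson and Shor \cite{cs} and on the analysis of
stable sample compression in \cite{bhmz}.
\end{remark}

\section{The proofs of Theorems \ref{th:main}, \ref{th:qp} and \ref{th:low}}

In this section $\|\cdot\|$ is the Euclidean norm and $\Pi_V$ is the orthogonal
projection onto $V$. Besides the usual Gaussian and $\chi^2$ tail bounds, the
proof of Theorem \ref{th:main} uses three known results.
\begin{enumerate}
\item[(A)] (\cite{bddw}) A Gaussian matrix satisfies
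$\frac12\|v\|^2\leq\|\Phi v\|^2\leq2\|v\|^2$ for all $v$ in a fixed subspace of
dimension $d$, with probability at least $1-C^de^{-cn}$.
\item[(B)] (\cite{tg}) If $x\in\Sigma_k$ is fixed and $\Phi$ is Gaussian with
$n\geq Ck\log(N/\epsilon)$, then $\OMP_k(\Phi x)=x$ with probability at least
$1-\epsilon$.
\item[(C)] (\cite{bl}) Let $Y$ be a Gaussian vector with covariance $I$ and any
mean, conditioned on a convex set of positive probability. Then $\ip Yd$ has
variance at most $1$ for every unit vector $d$.
\end{enumerate}

\begin{lem}\label{le:trunc}
Let $Y$ be a standard Gaussian vector, $d$ a unit vector, and $K$ a convex set
with $\Prob(Y\in K)=e^{-\ell}>0$. Let $\xi$ have the law of $\ip Yd$ given
$Y\in K$, and put $b:=\E\xi$. Then
$$
\E e^{\theta(\xi-b)}\leq e^{\theta^2/2}\quad(\theta\in\R),\qquad
|b|\leq C\min\{\ell^{1/2},\ell^{3/4}\}.
$$
\end{lem}
\begin{proof}
The second derivative of $\log\E e^{\theta\xi}$ is the variance of $\ip Yd$ under
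$N(\theta d,I)$ conditioned on $K$. So (C) gives the first claim. By Jensen's
inequality $e^{\theta b}\leq e^{\ell+\theta^2/2}$, and $\theta=b$ gives
$b^2\leq2\ell$. If $\ell\leq1$, H\"older's inequality gives
$|b|=e^{\ell}\,|\E\ip Yd{\bf 1}_{Y\notin K}|\leq e\,3^{1/4}\ell^{3/4}$.
\end{proof}

\noindent{\bf Setting.} Until the proof of Theorem \ref{th:main} the noise is
Gaussian. We give $\Phi$ an extra Gaussian column $\phi_0$, which OMP may not
select, and we give $x$ an extra entry $x_0\geq0$. Thus $y=\Phi x$, and
complements are taken in $\{0,\ldots,N\}$. We assume that
$$
|x_1|\geq\cdots\geq|x_N|,\qquad \sigma^2:=x_0^2+\sum_{j>k}x_j^2>0 .
$$
(Relabeling the indices only changes the fixed order used to break ties, and
this order plays no role.) Let $L:=C_1\log(N/\epsilon)$ with $C_1$ large. We
redefine $\mu:=\sqrt{L/n}$, which affects only the constants, and we assume that
$k\mu^2$ is below a small absolute constant. An event holds {\em with high
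probability} (w.h.p.) if it fails with probability at most $N^Ce^{-L/2}$. We may
intersect $N^C$ such events.

A {\em history} is any sequence $H=(j_1,\ldots,j_t)$ of distinct elements of
$[N]$, with $t\leq k$. Let $\Omega_H$ be the event that OMP begins with these
selections. Whether or not $\Omega_H$ occurs, for $s\leq t$ put
$\Lambda_s:=\{j_1,\ldots,j_s\}$, let $P_s$ be the projection onto the span of
$\phi_{j_1},\ldots,\phi_{j_s}$, and set
$$
r_s:=P_s^\perp y,\qquad E_s:=\|r_s\|^2,\qquad
\gamma_s:=\|r_{s-1}-r_s\|,\qquad u_s:=(r_{s-1}-r_s)/\gamma_s .
$$
These depend only on $y,\phi_{j_1},\ldots,\phi_{j_s}$. Since $\sigma>0$, those
vectors have a joint density, so $E_s,\gamma_s>0$ almost surely. The $u_s$ are
orthonormal, and
$$
u_s=\pm P_{s-1}^\perp\phi_{j_s}/R_s,\qquad R_s:=\|P_{s-1}^\perp\phi_{j_s}\| .
$$
We write $z_S$ for the vector equal to $z$ on $S$ and to zero elsewhere, and set
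$$
x^s:=x_{\Lambda_s^c},\quad X_s:=\|x^s\|^2,\quad
m_s:=\max_{j\in[N]\setminus\Lambda_s}|x_j|,\quad
\lambda_s:=\max_{j\in[N]}|\ip{\phi_j}{r_s}| .
$$
Unless a history has been fixed, all these symbols refer to the actual run.

Apply (A) to the span of $x$ and any $k$ unit vectors $e_j$, and take a union
bound. We find that w.h.p., for all $t$,
\begin{equation}\label{eq:basic}
\tfrac12X_t\leq E_t\leq2X_t,\qquad \tfrac12\leq R_t^2\leq2,\qquad
\|x-x^*\|^2\leq4X_k ,
\end{equation}
where $x_0^*:=0$. Also $\gamma_t=\lambda_{t-1}/R_t$.

For $\Lambda\subset[N]$ of size $t\leq k$, let
$\kappa(\Lambda):=\#(\Lambda\setminus[t])$, and put
$\kappa_t:=\kappa(\Lambda_t)$. At most $N^{2\kappa}$ sets of size $t$ have
$\kappa(\Lambda)=\kappa$. This gives a {\em weighted union bound}: if an event is
attached to each $\Lambda$, and it fails with probability at most
$N^Ce^{-(\kappa(\Lambda)+1)L}$, then w.h.p.\ all these events hold.

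The first step is algebraic. A {\em pairing off $\Lambda$} is a family of unit
vectors $v_B\perp x$, indexed by disjoint two-element sets $B\subset\Lambda^c$,
with $v_B$ supported on $B$. The vectors $\Phi v_B$ can be changed one at a time
without changing $y$.

\begin{lem}\label{le:dec}
Let $Q$ be the least power of two with $Q\geq N+1$. To each $\Lambda\subset[N]$
with $\#\Lambda\leq k$ one can attach $3Q$ pairings off $\Lambda$, and a space
$U(\Lambda)$ of vectors supported on $\Lambda^c$, as follows. The space
$U(\Lambda)$ contains $x_{\Lambda^c}$ and has dimension at most
$1+\log_2(N+1)$. Every $h$ supported on $\Lambda^c$ can be written as
$$
h=\Pi_{U(\Lambda)}h+\frac1Q\sum_{\alpha=1}^{3Q}f^\alpha ,\qquad
\|f^\alpha\|\leq\sqrt2\,\|h\|,
$$
where $f^\alpha$ is linear in $h$ and lies in the span of the $\alpha$-th pairing.
\end{lem}
\begin{proof}
In this proof, relabel $\Lambda^c$ as $1,2,\ldots$ in order of decreasing
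$|x_j|$. Let $I_l$ be the set of labels in $[2^l,2^{l+1})$, and let $U(\Lambda)$
be the span of the vectors $x_{I_l}$. Put $f:=h-\Pi_{U(\Lambda)}h$. Then
$f_{I_l}\perp x_{I_l}$ for all $l$, and $f_1=0$ because $x_1\neq0$.

For $j\in I_l$ and $i\in I_{l-1}$ put $v_{ji}:=e_j-(x_j/x_i)e_i$, with $0/0:=0$.
Then $v_{ji}\perp x$ and $1\leq\|v_{ji}\|\leq\sqrt2$. For each $i\in I_{l-1}$ we
have $\sum_{j\in I_l}f_jv_{ji}=f_{I_l}$. For $0\leq\theta<Q$, give $j\in I_l$,
$l\geq1$, the parent $i(j,\theta):=2^{l-1}+((j+\theta)\bmod2^{l-1})$. As $\theta$
varies, the parent is uniformly distributed in $I_{l-1}$. Hence
$$
f=\frac1Q\sum_{\theta}\sum_{j\geq2}f_j\,v_{j,i(j,\theta)} .
$$
For fixed $\theta$, the edges $\{j,i(j,\theta)\}$ form a tree of degree at most
three, so they split into three matchings. The normalized vectors of each
matching form a pairing, and the corresponding part of the inner sum has norm at
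most $\sqrt2\|f\|$.
\end{proof}

Next we describe the correlations by a random walk. Let $\psi_0,\psi_1,\ldots$
be the Gram--Schmidt orthonormalization of $y,\phi_{j_1},\phi_{j_2},\ldots$, and
let $V_t$ be the space of vectors that vanish on $\Lambda_t$ and are orthogonal
to $x$. Take independent $N(0,I/n)$ vectors $g'_t\in\R^{N+1}$, independent of
$\Phi$, and set
$$
g_t:=\Pi_{V_t}\Phi^T\psi_t+\Pi_{V_t}^\perp g'_t .
$$
The vector $r_t/E_t-r_{t-1}/E_{t-1}$ is orthogonal to
$y,\phi_{j_1},\ldots,\phi_{j_{t-1}}$, so it is a multiple $a_t\psi_t$ of
$\psi_t$. With $a_0:=1/\|y\|$ we get
$$
r_t/E_t=\sum_{s\leq t}a_s\psi_s,\qquad \sum_{s\leq t}a_s^2=1/E_t .
$$
Define $W_t:=\sum_{s\leq t}a_sg_s$ and $Z_t:=\Phi^Tr_t/E_t$. The spaces $V_s$
decrease, so $Z_t-W_t\perp V_t$. Thus there is a scalar $\beta_t$ for which
\begin{equation}\label{eq:rep}
Z_t(j)=W_t(j)+\beta_tx_j\quad(j\notin\Lambda_t),\qquad \ip{Z_t}{x^t}=1 .
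\end{equation}
The last equality restates $\ip{r_t}y=E_t$.

\begin{lem}\label{le:walk}
W.h.p.\ the following bounds hold for all $t\leq k$ and all $\Lambda\subset[N]$
with $\#\Lambda\leq k$:
\begin{gather}
\|W_t\|_\infty\leq\frac{C\mu}{\sqrt{E_t}},\qquad
\|\Pi_{U(\Lambda)}W_t\|\leq C\mu\sqrt{\frac{\kappa(\Lambda)+1}{E_t}},\qquad
\|\Pi_{U(\Lambda_t)}g_t\|\leq C\mu, \label{eq:W}\\
|\beta_tX_t-1|\leq C\mu\sqrt{\kappa_t+1}. \label{eq:beta}
\end{gather}
Moreover, with $\zeta_s:=\lambda_s/E_s$, for all $s<t\leq k$ and
$v\in\{e_1,\ldots,e_N,x^s/\|x^s\|\}$,
\begin{equation}\label{eq:inc}
\sum_{s<l\leq t}a_l^2\leq64k\zeta_s^2\quad\Longrightarrow\quad
|\ip{W_t-W_s}v|\leq C\mu\sqrt k\,\zeta_s .
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal F_t$ be generated by $y$, by $j_s,\phi_{j_s}$ for $s\leq t$, and by
$\Phi^T\psi_s,g'_s$ for $s<t$. We claim that $g_t$ is $N(0,I/n)$ given
$\mathcal F_t$.

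Fix a history $H$ of length $t$. The matrix $\Phi\Pi_{V_t}^\perp$ determines
$y,\phi_{j_1},\ldots,\phi_{j_t}$ and is independent of $\Phi\Pi_{V_t}$. Given
$\Phi\Pi_{V_t}^\perp$, the vectors $\Pi_{V_t}\Phi^T\psi_s$, $s\leq t$, are
therefore independent with law $N(0,\Pi_{V_t}/n)$. The event $\Omega_H$ is
determined by the vectors $\Phi^Tr_s$, $s<t$. So $\Omega_H$, and on it the
generators of $\mathcal F_t$, are functions of $\Phi\Pi_{V_t}^\perp$ and of
$\Pi_{V_t}\Phi^T\psi_s,g'_s$ for $s<t$. This proves the claim.

Since $a_t$ is $\mathcal F_t$-measurable, the maximal inequality for the
exponential martingale gives, for $A>0$,
\begin{equation}\label{eq:mart}
\Prob\Big(\exists t:\ \sum_{s<l\leq t}a_l^2\leq T,\ \
|\ip{W_t-W_s}v|>\sqrt{2AT/n}\Big)\leq2e^{-A}.
\end{equation}
Here $s\geq-1$, $W_{-1}:=0$, and $T>0$ and the unit vector $v$ may be
$\mathcal F_{s+1}$-measurable. Taking $A=L$ and $T=64k\zeta_s^2$ proves
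(\ref{eq:inc}).

Each $X_t$ lies in $[x_i^2,(N+1)x_i^2]$ for some $i$. So there is a fixed set of
$N^C$ numbers which, under (\ref{eq:basic}), contains some $T\in[1/E_t,2/E_t]$
for every $t$. Apply (\ref{eq:mart}) with $s=-1$ and each of these numbers. The
choice $v=e_j$, $A=L$ gives the first bound in (\ref{eq:W}). For the second, take
$A=(\kappa(\Lambda)+1)L$, let $v$ run over a $\frac12$-net of the unit sphere of
$U(\Lambda)$ with at most $N^C$ points, and use the weighted union bound. The
third bound holds because $U(\Lambda_t)$ is $\mathcal F_t$-measurable and has
dimension at most $L$. Finally, (\ref{eq:rep}) gives
$\beta_tX_t-1=-\ip{W_t}{x^t}$ with $x^t\in U(\Lambda_t)$, which proves
(\ref{eq:beta}).
\end{proof}

\begin{lem}\label{le:path}
W.h.p.\ the following bounds hold:
\begin{enumerate}
\item[(a)] $m_s\leq(1+C\mu\sqrt k)|x_{j_{s+1}}|+C\mu\min\{\sigma,\sqrt{X_t}\}$
for $0\leq s\leq t<k$;
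\item[(b)] $(\kappa_t+1)(m_{t-1}^2+\gamma_t^2)\leq CX_{t-1}$ for $1\leq t\leq k$;
\item[(c)] $\gamma_t\leq C\gamma_s$ for $1\leq s\leq t\leq k$.
\end{enumerate}
\end{lem}
\begin{proof}
We work on the events of (\ref{eq:basic}) and Lemma \ref{le:walk}. There
$\frac14\leq E_s\beta_s\leq3$ and
\begin{equation}\label{eq:corr}
|\ip{\phi_j}{r_s}-E_s\beta_sx_j|\leq C\mu\sqrt{X_s}\qquad(j\notin\Lambda_s).
\end{equation}
Together with the selection rule, this gives
\begin{equation}\label{eq:sel}
\begin{gathered}
m_s\leq|x_{j_{s+1}}|+C\mu\sqrt{X_s},\\
\tfrac14m_s-C\mu\sqrt{X_s}\leq\lambda_s\leq3m_s+C\mu\sqrt{X_s}.
\end{gathered}
\end{equation}

(a) Insert $X_s\leq km_s^2+\min\{\sigma^2,X_t\}$ in the first line of
(\ref{eq:sel}), and solve for $m_s$.

(b) The case $\kappa_t=0$ follows from $\gamma_t^2\leq E_{t-1}$. Otherwise take
$i=j_{s+1}\in\Lambda_t\setminus[t]$. Since $m_{t-1}\leq m_s$, part (a) and
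(\ref{eq:sel}) give
$$
m_{t-1}+\gamma_t\leq C|x_i|+C\mu\sqrt{X_{t-1}} .
$$
The $\kappa_t$ entries indexed by $[t]\setminus\Lambda_t$ are at least $|x_i|$ in
modulus, so $\kappa_tx_i^2\leq X_{t-1}$. As $\kappa_t\mu^2\leq1$, (b) follows.

(c) It suffices to show that $\lambda_t\leq C\lambda_s$ for $0\leq s<t<k$. If
$m_s\geq C_2\mu\sqrt{X_s}$, with $C_2$ a large constant, then (\ref{eq:sel})
gives $\lambda_s\geq m_s/8$ and $\lambda_t\leq4m_s$.

Suppose instead that $m_s<C_2\mu\sqrt{X_s}$. Then $X_l\geq X_s-km_s^2\geq X_s/2$
and $E_l\geq E_s/8$ for all $l>s$. Hence
$$
a_l^2=\frac{\gamma_l^2}{E_{l-1}E_l}\leq16\zeta_{l-1}^2 .
$$
We prove $\zeta_t\leq2\zeta_s$ by induction on $t$. By the induction hypothesis
(\ref{eq:inc}) applies; call its right side $\delta:=C\mu\sqrt k\,\zeta_s$.
Subtract the identities (\ref{eq:rep}) at the times $t$ and $s$, and take the
inner product with $x^t$. This gives
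$$
(\beta_t-\beta_s)X_t=\sum_{i\in\Lambda_t\setminus\Lambda_s}Z_s(i)x_i
-\ip{W_t-W_s}{x^t}.
$$
Since $x^t=x^s-x_{\Lambda_t\setminus\Lambda_s}$, the right side is at most
$k\zeta_sm_s+\delta(\sqrt{X_s}+km_s)$ in modulus. Therefore
$|\beta_t-\beta_s|m_s\leq C\mu\sqrt k\,\zeta_s$. By (\ref{eq:rep}) again,
$$
\zeta_t\leq\zeta_s+\delta+|\beta_t-\beta_s|m_s\leq2\zeta_s .
$$
This completes the induction. Since $E_t\leq E_s$, we get
$\lambda_t\leq2\lambda_s$.
\end{proof}

The next two lemmas estimate $\Phi^Tu_t$ on the two parts of the decomposition in
Lemma \ref{le:dec}.

\begin{lem}\label{le:coarse}
W.h.p.\ $\|\Pi_{U(\Lambda_t)}\Phi^Tu_t\|\leq C\mu$ for $1\leq t\leq k$.
\end{lem}
\begin{proof}
The space $U(\Lambda_t)$ is the orthogonal sum of $U(\Lambda_t)\cap V_t$ and
$\R x^t$. The vector $u_t-\gamma_tr_{t-1}/E_{t-1}$ is orthogonal to
$y,\phi_{j_1},\ldots,\phi_{j_{t-1}}$, so it equals $\theta\psi_t$ with
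$|\theta|\leq1$. For a unit vector $v\in U(\Lambda_t)\cap V_t$, (\ref{eq:W}) and
Lemma \ref{le:path}(b) therefore give
$$
|\ip{u_t}{\Phi v}|=|\theta\ip{g_t}v+\gamma_t\ip{W_{t-1}}v|
\leq C\mu+C\mu\gamma_t\sqrt{\frac{\kappa_t+1}{E_{t-1}}}\leq C\mu .
$$

It remains to prove $|\ip{u_t}{\Phi x^t}|\leq C\mu\sqrt{X_t}$. Write $i:=j_t$. If
the set $\Lambda_t$ and its element $i$ are fixed, then $nR_t^2$ and
$nE_{t-1}/X_{t-1}$ are $\chi^2$ variables with $n-t+1$ degrees of freedom, and
$|\ip{u_t}{\Phi x^t}|$ is the modulus of an $N(0,X_t/n)$ variable. By the
weighted union bound, w.h.p.
\begin{equation}\label{eq:chi}
\Big|R_t^2-\frac{E_{t-1}}{X_{t-1}}\Big|\leq C\mu\sqrt{\kappa_t+1},\qquad
|\ip{u_t}{\Phi x^t}|\leq C\mu\sqrt{(\kappa_t+1)X_t}.
\end{equation}
If $x_i^2>X_t$, then $X_{t-1}\leq2m_{t-1}^2$. In that case $\kappa_t\leq C$ by
Lemma \ref{le:path}(b), and (\ref{eq:chi}) suffices.

Otherwise $X_{t-1}\leq2X_t$. Since $\kappa_{t-1}\leq\kappa_t+1$, the bounds
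(\ref{eq:beta}) and (\ref{eq:chi}) give
$|E_{t-1}\beta_{t-1}-R_t^2|\leq C\mu\sqrt{\kappa_t+1}$. Now use
$r_{t-1}=P_{t-1}^\perp(x_i\phi_i+\Phi x^t)$, then (\ref{eq:corr}), and then Lemma
\ref{le:path}(b):
\begin{align*}
R_t|\ip{u_t}{\Phi x^t}|&=|\ip{\phi_i}{r_{t-1}}-R_t^2x_i|\\
&\leq C\mu\sqrt{X_{t-1}}+C\mu\sqrt{\kappa_t+1}\,|x_i|\leq C\mu\sqrt{X_t}.
\qedhere
\end{align*}
\end{proof}

The following lemma is the core of the proof.

\begin{lem}\label{le:pairs}
Fix $1\leq t\leq k$. Suppose that each history $H$ of length $t$ is assigned a
nonrandom pairing $(v_B)$ off $\Lambda_t$, and a vector $f=\sum_Bf_Bv_B$ that is a
measurable function of $P_t^\perp\Phi$. Then w.h.p.\ the vector $f$ assigned to
the actual history satisfies
$$
|\ip{u_t}{\Phi f}|\leq C\mu\|f\| .
$$
\end{lem}
\begin{proof}
{\em Step 1: dyadic windows.} Put $w_l:=\min\{2^l,t\}$ for
$0\leq l\leq l^*:=\lceil\log_2t\rceil$. Let $z_l$ be the projection of $u_t$ onto
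the line spanned by
$$
\rho_l:=r_{t-w_l}-r_t=\sum_{t-w_l<s\leq t}\gamma_su_s .
$$
Thus $z_l=\gamma_t\rho_l/\|\rho_l\|^2$ and $z_0=u_t$. Both $z_{l-1}$ and $z_l$
have inner product $\gamma_t$ with $\rho_l$. So $d_l:=z_{l-1}-z_l$ lies in
$$
D_l:={\rm span}\{u_s:t-w_l<s\leq t\}\cap\rho_l^\perp .
$$
We have
\begin{equation}\label{eq:tele}
u_t=z_{l^*}+\sum_{l=1}^{l^*}d_l,\qquad
\|z_{l^*}\|\leq Ct^{-1/2},\qquad\|d_l\|\leq Cw_l^{-1/2},
\end{equation}
where the two bounds hold w.h.p.\ by Lemma \ref{le:path}(c).

For fixed $H$, condition on $\phi_{j_1},\ldots,\phi_{j_t}$ and $P_t^\perp\Phi$.
Then $P_t\Phi f$ is centered Gaussian with covariance $\|f\|^2P_t/n$. Its norm
exceeds $C\mu\sqrt t\,\|f\|$ with probability at most $e^{-tL}$. There are at
most $N^t$ histories, so w.h.p.
\begin{equation}\label{eq:base}
|\ip{z_{l^*}}{\Phi f}|\leq C\mu\|f\| .
\end{equation}

{\em Step 2: the conditional law in one window.} Fix $l\geq1$, and write $w=w_l$
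and $D=D_l$. Fix a history $H$. The vectors $\Phi v_B$ are independent
$N(0,I/n)$. They are also independent of
$\widetilde\Phi:=\Phi(I-\sum_Bv_Bv_B^T)$, which determines
$y,\phi_{j_1},\ldots,\phi_{j_t}$, and hence $D$, $d_l$ and all $r_s$. Let
$\mathcal G$ be generated by $\widetilde\Phi$ and the vectors
$\Pi_D^\perp\Phi v_B$. Given $\mathcal G$, the vectors
$$
Y_B:=\sqrt n\,\Pi_D\Phi v_B
$$
are independent standard Gaussian vectors in $D$. Since $D$ lies in the range of
$P_t$, the matrix $P_t^\perp\Phi$ is $\mathcal G$-measurable, and so is $f$.

The event $\Omega_H$ is described by the inequalities
\begin{equation}\label{eq:constr}
|\ip{\phi_j}{r_s}|\leq|\ip{\phi_{j_{s+1}}}{r_s}|,\qquad
0\leq s<t,\quad j\in[N]\setminus\Lambda_s ,
\end{equation}
some of them strict because of the rule for ties. The right sides are
$\mathcal G$-measurable. The left side is also $\mathcal G$-measurable if $j$
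belongs to no pair, or if $s\leq t-w$, since then $r_s\perp D$. Let
$A_H\in\mathcal G$ be the event that all inequalities of these two kinds hold.
The remaining inequalities with $j\in B$ say that $Y_B\in K_B$, for a
$\mathcal G$-measurable convex set $K_B\subset D$. Hence
$$
\Omega_H=A_H\cap\bigcap_B\{Y_B\in K_B\}.
$$
Define $\ell_B\geq0$ by $e^{-\ell_B}=\Prob(Y_B\in K_B\mid\mathcal G)$. It is
finite almost surely on $\Omega_H$.

Given $\mathcal G$ and $\Omega_H$, the $Y_B$ are still independent, and each is a
standard Gaussian vector conditioned on $K_B$. Let $b^l_B$ be the conditional
mean of $\ip{Y_B}{d_l}/\|d_l\|$. By Lemma \ref{le:trunc},
\begin{equation}\label{eq:b}
|b^l_B|\leq C\min\{\ell_B^{1/2},\ell_B^{3/4}\},
\end{equation}
and, with conditional probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:fluct}
\Big|\sqrt n\,\ip{d_l}{\Phi f}-\|d_l\|\sum_Bb^l_Bf_B\Big|
\leq\sqrt{2L}\,\|d_l\|\,\|f\| .
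\end{equation}
The events $\Omega_H$ partition the probability space. So (\ref{eq:fluct}) holds
for the actual history with probability at least $1-2e^{-L}$.

{\em Step 3: random deletion.} We now bound the numbers $\ell_B$. For
$J\subset\{0,\ldots,N\}$, consider the variant of OMP that may not select
elements of $J$ in the iterations $t-w+1,\ldots,t$, and stops if no index is
available. Call $H$ {\em allowed} if $J$ contains none of
$j_{t-w+1},\ldots,j_t$. If $H$ is allowed, the variant follows $H$ on the event
$A_H\cap\bigcap_{B\not\subset J}\{Y_B\in K_B\}$. These events are therefore
disjoint, and
$$
\sum_{H\ {\rm allowed}}\E\Big[{\bf 1}_{\Omega_H}\prod_{B\subset J}e^{\ell_B}\Big]
\leq\sum_{H\ {\rm allowed}}
\E\Big[{\bf 1}_{A_H}\prod_{B\not\subset J}e^{-\ell_B}\Big]\leq1 .
$$
Average this over a random $J$ that contains each index independently with
probability $\pi\leq1/2$. The pairs are disjoint from each other and from
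$\Lambda_t$. So, for the actual history,
$$
\E\Big[(1-\pi)^w\prod_B\big(1-\pi^2+\pi^2e^{\ell_B}\big)\Big]\leq1 .
$$
By Markov's inequality, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:del}
\sum_B\log\big(1-\pi^2+\pi^2e^{\ell_B}\big)\leq2\pi w+L .
\end{equation}
Every term of this sum is nonnegative.

W.h.p.\ (\ref{eq:del}) holds for $\pi=1/2$ and for all $\pi=e^{-a/4}$ with
$a=3,4,\ldots,\lceil4L\rceil$. For $\pi=1/2$ each term is at least $\ell_B/4$, by
concavity of the logarithm. For $\pi=e^{-a/4}$ each term with $\ell_B\geq a$ is
at least $\ell_B/2$. Hence
$$
\sum_B\ell_B\leq4(w+L),\qquad
\sum_{B:\,\ell_B\geq a}\ell_B\leq4we^{-a/4}+2L .
$$
For $a=\lceil4L\rceil$ the last bound is less than $a$, so no $\ell_B$ reaches
this value. Summing over $a$ gives
$$
\sum_B\ell_B^2\leq3\sum_B\ell_B+\sum_{a=3}^{\lceil4L\rceil}\
\sum_{B:\,\ell_B\geq a}\ell_B\leq C(w+L^2).
$$
By (\ref{eq:b}), w.h.p.\ the vectors $b^l=(b^l_B)_B$ satisfy, for all $l$,
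\begin{equation}\label{eq:norms}
\|b^l\|_{4/3}^{4/3}+\|b^l\|_2^2\leq C(w_l+L),\qquad
\|b^l\|_4^4\leq C(w_l+L^2).
\end{equation}

{\em Step 4: summing the windows.} The pairing is the same for every $l$, so the
vectors $\widehat b^{\,l}:=\|d_l\|\,b^l$ can be added. Recall that
$2^{l-1}\leq w_l\leq2^l$. For the short windows, (\ref{eq:tele}) and
(\ref{eq:norms}) give
$$
\sum_{w_l\leq L^2}\|\widehat b^{\,l}\|\leq
C\sum_{w_l\leq L^2}\big(1+\sqrt{L/w_l}\big)\leq C\sqrt L .
$$
For $L^2<w_l\leq w_{l'}$, H\"older's inequality gives
$$
|\ip{\widehat b^{\,l}}{\widehat b^{\,l'}}|\leq
C\,\frac{\|b^l\|_{4/3}\,\|b^{l'}\|_4}{\sqrt{w_lw_{l'}}}
\leq C\Big(\frac{w_l}{w_{l'}}\Big)^{1/4}.
$$
Hence $\|\sum_{w_l>L^2}\widehat b^{\,l}\|^2\leq Cl^*\leq CL$, and altogether
$\|\sum_l\widehat b^{\,l}\|\leq C\sqrt L$. Now sum (\ref{eq:fluct}) over $l$ and
use $\sum_l\|d_l\|\leq C$. We obtain
$$
\Big|\sum_l\ip{d_l}{\Phi f}\Big|\leq C\sqrt{L/n}\,\|f\| .
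$$
With (\ref{eq:tele}) and (\ref{eq:base}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} and Corollary \ref{co:sym}]
We begin in the setting above. Lemma \ref{le:path}(a) gives (\ref{eq:off}),
because $|x_j|\leq m_s$ for every omitted $j\in[N]$ and every $s<k$.

The sets $[k]\setminus\Lambda$ and $\Lambda\setminus[k]$ have the same size.
Match them, and apply (\ref{eq:off}) to each matched pair. After a permutation,
$|x_{[N]\setminus\Lambda}|$ is bounded entrywise by
\begin{equation}\label{eq:dom}
(1+C\mu\sqrt k)\,|x_{[N]\setminus[k]}|+C\mu\sigma\,{\bf 1}_{\Lambda\setminus[k]} .
\end{equation}
In particular $X_k\leq C\sigma^2$, and so $\|x-x^*\|\leq C\sigma$ by
(\ref{eq:basic}).

Fix $t\leq k$ and put $h:=(x-x^*)_{\Lambda_t^c}$. The vector $u_t$ is orthogonal
to $r_k=\Phi(x-x^*)$ and to $\phi_{j_1},\ldots,\phi_{j_{t-1}}$. Therefore
\begin{equation}\label{eq:key}
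R_t\,|x^*_{j_t}-x_{j_t}|=|\ip{u_t}{\Phi h}| .
\end{equation}
Put $\Psi:=P_t^\perp\Phi$. The iterations after the $t$-th are those of OMP with
matrix $\Psi$ and data $\Psi x$. The entries of $x^*$ on
$\Lambda_k\setminus\Lambda_t$ are the least squares coefficients of this reduced
problem. So $h$ is a function of the first $t$ selections and of $\Psi$, and the
same rule defines it for every history of length $t$.

Decompose $h$ by Lemma \ref{le:dec} with $\Lambda=\Lambda_t$. Lemma
\ref{le:coarse} applies to $\Pi_{U(\Lambda_t)}h$, and Lemma \ref{le:pairs}
applies to each of the $3Q\leq6(N+1)$ vectors $f^\alpha$. Thus w.h.p., for all
$t$,
$$
|\ip{u_t}{\Phi h}|\leq C\mu\|h\|\leq C\mu\sigma .
$$
By (\ref{eq:key}), this proves (\ref{eq:on}) for Gaussian noise.

Now return to an $n\times N$ matrix and a fixed $\eta$. If $\eta=0$, take $x_0=0$
when $\sigma>0$, and use (B) when $\sigma=0$. Suppose that $\nu:=\|\eta\|>0$, and
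keep the value of $\sigma$ fixed. By rotation invariance, the probability that
(\ref{eq:on}) or (\ref{eq:off}) fails depends on the noise only through its norm
$a$. Call it $F(a)$. Taking $x_0=\nu$ above shows that
$\E F(\nu\|\phi_0\|)\leq N^Ce^{-L/2}$.

Let $s>0$ satisfy $1\leq s^2\leq1+(nN)^{-1/2}$. The run with matrix $s\Phi$ and
noise $\eta$ coincides with the run with matrix $\Phi$ and noise $\eta/s$. The
density of the law of $\Phi$ with respect to that of $s\Phi$ has second moment
$$
\Big(1+\frac{(s^2-1)^2}{2s^2-1}\Big)^{nN/2}\leq2 .
$$
So $F(\nu)^2\leq2F(\nu/s)$ by the Cauchy--Schwarz inequality. Since
$n\|\phi_0\|^2$ is a $\chi^2$ variable with $n$ degrees of freedom,
$s=1/\|\phi_0\|$ lies in the stated range with probability at least
$cN^{-1/2}$. Hence $F(\nu)^2\leq N^Ce^{-L/2}\leq\epsilon^2$ once $C_1$ is large.

Finally, the derivation of (\ref{eq:dom}) used only (\ref{eq:off}). Symmetric
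norms are monotone in the moduli of the entries, so (\ref{eq:on}) and
(\ref{eq:dom}) imply the corollary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:qp}]
(i) Corollary \ref{co:sym}, with $M$ in place of $k$, bounds the error by
$$
C\sigma_M(x)_q+C\mu M^{1/q}\big(\sigma_M(x)_2+\|\eta\|_2\big),
\qquad\text{where }\mu\leq n_p^{-1/2}\leq k^{-1/2}.
$$
The $(M+1)$-th largest entry of $x$ has modulus at most
$(M-k)^{-1/p}\sigma_k(x)_p$. Hence
$$
\sigma_M(x)_r\leq(M-k)^{1/r-1/p}\sigma_k(x)_p\qquad(r\geq p).
$$
Use this with $r=q$, and also with $r=2$ if $p\leq2$. If $p>2$, use instead
$\sigma_M(x)_2\leq N^{1/2-1/p}\sigma_k(x)_p$ and
$n_p^{1/2}=k^{1/p}N^{1/2-1/p}$. Since $M-k\geq(c_0-1)k$, part (i) follows.

(ii) Here $\mu\leq c\tau k^{-1/p}N^{1/p-1/2}\leq c\tau k^{-1/2}$, with $c$ as
small as we wish. Apply Corollary \ref{co:sym} in $\ell_p$, together with
$\sigma_k(x)_2\leq N^{1/2-1/p}\sigma_k(x)_p$.
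\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Put $m:=\lfloor N/k\rfloor$. We use signals supported on $k$ blocks of $m$
coordinates. Choose a uniform position $J_i$ and a uniform sign in each block,
and let $z$ have the entries $\pm a$ at these positions. Let $x:=z+g$, where $g$
is standard Gaussian on the $km$ coordinates. All these choices are independent
of each other and of $\Phi$.

With probability at least $3/4$ we have
$\sigma_k(x)_p\leq\|g\|_p\leq C(p)(km)^{1/p}$. So, with probability at least
$1/2$, this holds together with
$$
\|\Delta(\Phi x)-x\|_q\leq C_0C(p)k^{1/q}m^{1/p}.
$$
Take $a:=32\max\{1,C_0\}C(p)m^{1/p}$. On this event, each of $g$ and
$\Delta(\Phi x)-x$ has at most $k/8$ entries of modulus at least $a/4$. So, in at
least $3k/4$ blocks, the entry of $\Delta(\Phi x)$ of largest modulus is at $J_i$.

A fixed guess of the positions is correct in $3k/4$ blocks with probability at
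most $2^km^{-3k/4}$. Since $m\geq2^{12}$, Fano's inequality bounds the mutual
information from below:
$$
I(z;\Phi x\mid\Phi)\geq\tfrac12\log\big(2^{-k}m^{3k/4}\big)-\log2
\geq\tfrac k4\log m .
$$
Given $\Phi$, replace its rows, restricted to the $km$ coordinates, by an
orthonormal basis of their span. This does not change the information. Then
$\Phi g$ is standard Gaussian in dimension at most $n$, and $\Phi z$ has
covariance $(a^2/m)I$. The capacity bound for the Gaussian channel gives
$$
I(z;\Phi x\mid\Phi)\leq\frac n2\log\Big(1+\frac{a^2}m\Big)\leq\frac{na^2}{2m}.
$$
Comparing the two bounds, we get $n\geq c(p,C_0)\,k\,m^{1-2/p}\log m$.
\end{proof}

\end{document}
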